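# A Short Proof of the Variance Bound for Variable-Complexity Weighted-Tempered Gibbs Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variable-complexity weighted-Tempered Gibbs Sampler (VC-wTGS) was proposed by Truong for estimating posterior inclusion probabilities (PIPs) of $P$ covariates, using on average $S$ conditional PIPs per iteration. Truong's main theorem states that, for a given dataset, the Rao-Blackwellized estimator is consistent and has mean squared error $O\big(\frac{\log T}{T}(\frac PS)^2\kappa^2\big)$ after $T$ iterations. Here $\kappa$ is the ratio of the largest importance weight to the smallest. In this paper, we give a short, self-contained proof. We delete the idle iterations and expand one square, whose cross terms telescope. No concentration inequality, spectral gap, change of measure or ergodic theorem is used. The argument also removes the factor $\log T$ and one factor $P/S$.

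## 1 Introduction

Markov chain Monte Carlo (MCMC) estimates a posterior expectation by an average along a Markov chain. In Bayesian variable selection, the chain moves among subsets of $P$ covariates, and the expectations of interest are the posterior inclusion probabilities (PIPs). The Gibbs sampler can be slow for this task, since it spends most of its updates on irrelevant covariates.

Zanella and Roberts [12] addressed this with the weighted Tempered Gibbs Sampler (wTGS). It uses the $P$ conditional PIPs to choose a coordinate to flip, and corrects the resulting bias with importance weights. Jankowiak [7] lowered the cost of an iteration by computing only $S$ of the conditional PIPs. Truong [11] proposed the variable-complexity wTGS (VC-wTGS), which computes all of them with probability $S/P$ and none otherwise. The main result of that paper [11, Theorem 1] gives consistency and a mean squared error bound for the associated estimator.

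The only earlier argument for this theorem that we know is the one in [11]. It studies the joint chain of states and coin tosses. After a change of measure, it applies a Hoeffding inequality for Markov chains to the numerator and the denominator of the estimator, and combines the two through a lemma on ratios. It then needs a lower bound on the spectral gap, a step that requires correction (see Remark 2). Consistency is derived separately, from the ergodic theorem.

In this paper, we replace all of these steps by one second-moment computation. Our contributions are the following.

- We prove both assertions of [11, Theorem 1] from first principles. The estimator is exactly the wTGS estimator with an independent, binomially distributed number of further steps after the first. Once its numerator is centred, a deterministic lower bound suffices for its denominator.
- We obtain an explicit bound of order $\kappa^2P/(ST)$, valid for every $T\ge1$, every $0<S\le P$ and every initial distribution.
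- We show by an example that the restriction to a given dataset cannot be dropped from [11, Theorem 1].

The tools are classical, and we prove each in the form we need. The reversibility of wTGS is from [12]. Solving Poisson's equation by a sum stopped at a fixed state goes back at least to Derman and Veinott [3]; see also [4, 5]. Glynn and Ormoneit [6] used Poisson's equation for finite-sample bounds, and Moulos [9] gave such bounds in terms of hitting times, without assuming aperiodicity. Mean squared error bounds of order $1/n$ for unweighted averages, such as Lemma 1 below, are known in far greater generality [8, 10]. The passage to almost sure convergence along the squares is Rajchman's argument (see [2, Section 5.1]), and the integral for an inverse moment is from Chao and Strawderman [1].

## 2 Preliminaries

### 2.1 Mathematical Backgrounds

Let $\{Z_k\}_{k\ge0}$ be a Markov chain on a finite set $\Omega$ with transition matrix $K$. We write $\mathbb E_x$ for expectation when $Z_0=x$, and $Ku(x)=\sum_yK(x,y)u(y)$. Since $K$ takes averages, $|u|\le c$ implies $|K^mu|\le c$ for all $m\geq 0$.

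A distribution $\pi$ is *stationary* if $\mathbb E_\pi[Ku]=\mathbb E_\pi[u]$ for all $u$, where $\mathbb E_\pi[u]=\sum_x\pi(x)u(x)$. This holds whenever $\pi(x)K(x,y)$ is symmetric in $x$ and $y$.

For a fixed state $o\in\Omega$, define the hitting time and its largest mean by
$$
\theta:=\min\{k\ge0:Z_k=o\},\qquad H:=\max_{x\in\Omega}\mathbb E_x[\theta]. \tag{1}
$$

### 2.2 Problem Set-up

The dataset is $\mathcal D=\{X,Y\}$, with $X\in\mathbb R^{N\times P}$ and $Y\in\mathbb R^N$. A vector $\gamma\in\Omega:=\{0,1\}^P$ selects a submatrix $X_\gamma$ of columns of $X$. The model of [11] is
$$
\gamma_j\overset{\text{i.i.d.}}{\sim}\mathrm{Bern}(h),\qquad
\sigma^2\sim\mathrm{InvGamma}\big(\tfrac12\nu_0,\tfrac12\nu_0\lambda_0\big),
$$
$$
\beta_\gamma\sim\mathcal N(0,\sigma^2\tau^{-1}I),\qquad
Y\sim\mathcal N(X_\gamma\beta_\gamma,\sigma^2I),
$$
with fixed hyperparameters $h\in(0,1)$ and $\tau,\nu_0,\lambda_0>0$. Our proof uses only one property of this model: $p(\gamma|\mathcal D)>0$ for every $\gamma$.

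Let $\gamma_{-i}$ denote $\gamma$ without its $i$-th coordinate, and put
$$
\mathrm{PIP}(i):=p(\gamma_i=1|\mathcal D),\qquad g_i(\gamma):=p(\gamma_i=1|\gamma_{-i},\mathcal D).
$$
By the law of total probability,
$$
\sum_\gamma p(\gamma|\mathcal D)\,g_i(\gamma)=\mathrm{PIP}(i). \tag{2}
$$

## 3 Main Results

### 3.1 Introduction to VC-wTGS

Let $\gamma^j$ be $\gamma$ with its $j$-th coordinate flipped. The wTGS transition matrix $K$ is given by
$$
r_j(\gamma):=\frac12\,\frac{p(\gamma_j=1|\gamma_{-j},\mathcal D)}{p(\gamma_j|\gamma_{-j},\mathcal D)},\qquad
\phi(\gamma):=\sum_{j=1}^Pr_j(\gamma),\qquad
K(\gamma,\gamma^j):=\frac{r_j(\gamma)}{\phi(\gamma)}, \tag{3}
$$
with all other entries equal to zero. For this matrix we take $o=(0,\dots,0)$ in (1). We also set
$$
\kappa:=\frac{\max_\gamma\phi(\gamma)}{\min_\gamma\phi(\gamma)},\qquad q:=\frac SP\in(0,1].
$$

> **Algorithm 1** (VC-wTGS [11, Algorithm 2]).
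>
> 1. Draw $\gamma^{(0)}$ from an initial distribution. In [11] this is the prior.
> 2. Set $Q^{(1)}=1$. Independently, draw i.i.d. coins $Q^{(t)}\sim\mathrm{Bern}(q)$ for $t\ge2$.
> 3. For $t=1,\dots,T$, draw $\gamma^{(t)}\sim K(\gamma^{(t-1)},\cdot)$ if $Q^{(t)}=1$, and set $\gamma^{(t)}=\gamma^{(t-1)}$ otherwise.
> 4. Return the states $\gamma^{(t)}$ with the weights $\displaystyle\rho^{(t)}=\frac{Q^{(t)}/\phi(\gamma^{(t)})}{\sum_{s=1}^TQ^{(s)}/\phi(\gamma^{(s)})}$.

The Rao-Blackwellized estimator of $\mathrm{PIP}(i)$ is
$$
E_{i,T}:=\sum_{t=1}^T\rho^{(t)}g_i(\gamma^{(t)}). \tag{4}
$$

### 3.2 Deleting the Idle Iterations

Let $\{Z_k\}_{k\ge0}$ be a chain with matrix $K$ and $Z_0=\gamma^{(0)}$, independent of the coins. We may run Algorithm 1 by taking the next step of $Z$ whenever $Q^{(t)}=1$. Then
$$
\gamma^{(t)}=Z_{M_t},\qquad\text{where } M_t:=Q^{(1)}+\dots+Q^{(t)}.
$$
The iterations with $Q^{(t)}=0$ have weight zero, so
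$$
E_{i,T}=\frac{\sum_{k=1}^{M_T}g_i(Z_k)/\phi(Z_k)}{\sum_{k=1}^{M_T}1/\phi(Z_k)}. \tag{5}
$$
Here $M_T-1\sim\mathrm{Binomial}(T-1,q)$ is independent of $Z$.

### 3.3 Theoretical Bounds for Algorithm 1

We begin with the second-moment computation.

**Lemma 1.** *Let $\{Z_k\}$ be a finite Markov chain with any initial distribution. Suppose that $H<\infty$ and that $\pi$ is a stationary distribution with $\pi(o)>0$. Let $F:\Omega\to[-1,1]$ satisfy $\mathbb E_\pi[F]=0$, and put $R_n:=\sum_{k=1}^nF(Z_k)$. Then*
$$
\mathbb E[R_n^2]\le4Hn\quad\text{for all }n\geq1,\qquad\text{and}\qquad R_n/n\to0\quad\text{a.s.}
$$

*Proof.* Let $u(x):=\mathbb E_x\big[\sum_{k=0}^{\theta-1}F(Z_k)\big]$, so that $|u|\le H$. Conditioning on the first step shows that $u-Ku-F$ vanishes at every $x\ne o$. This function has mean zero under $\pi$, so it vanishes at $o$ too. Hence $F=u-Ku$, and for $k\le n$ the following sum telescopes:
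$$
\mathbb E\Big[\sum_{l=k}^nF(Z_l)\,\Big|\,Z_k\Big]=\sum_{m=0}^{n-k}K^mF(Z_k)=\big(u-K^{n-k+1}u\big)(Z_k)\in[-2H,2H].
$$
Expanding the square and conditioning the $k$-th term on $Z_k$, we get
$$
\mathbb E[R_n^2]\le2\sum_{k=1}^n\mathbb E\Big[F(Z_k)\sum_{l=k}^nF(Z_l)\Big]\le4Hn .
$$
In particular, $\sum_{m\ge1}(R_{m^2}/m^2)^2$ has finite mean, so $R_{m^2}/m^2\to0$ a.s. For $m^2\le n<(m+1)^2$ we have $|R_n|/n\le(|R_{m^2}|+2m)/m^2$, which gives the second claim. ∎

Next, we check the hypotheses for wTGS.

**Lemma 2.** *For the matrix $K$ in (3), the positive distribution $\pi(\gamma)\propto p(\gamma|\mathcal D)\phi(\gamma)$ is stationary, and $H<\infty$.*

*Proof.* By (3),
$$
p(\gamma|\mathcal D)\,\phi(\gamma)\,K(\gamma,\gamma^j)=\tfrac12\,p(\gamma_j=1,\gamma_{-j}|\mathcal D).
$$
The right side is unchanged when $\gamma$ and $\gamma^j$ are exchanged, so $\pi$ is stationary.

Let $\delta:=\min_{\gamma,j}K(\gamma,\gamma^j)>0$. From any state, the chain reaches $o$ within $P$ steps with probability at least $\delta^P$, by flipping the nonzero coordinates in turn. Hence $H\le P\sum_{m\ge0}(1-\delta^P)^m=P\delta^{-P}$. ∎

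We can now prove the main theorem.

**Theorem 1.** *Fix a dataset, a covariate $i$, a number $0<S\le P$ and any initial distribution. Then $E_{i,T}\to\mathrm{PIP}(i)$ a.s. as $T\to\infty$. Moreover, for every $T\ge1$,*
$$
\mathbb E\Big[\big|E_{i,T}-\mathrm{PIP}(i)\big|^2\Big]\le\frac{4H}{T}\,\frac PS\,\kappa^2, \tag{6}
$$
*where $H<\infty$ depends only on the posterior $p(\cdot|\mathcal D)$. In particular,*
$$
\mathbb E\Big[\big|E_{i,T}-\mathrm{PIP}(i)\big|^2\Big]
=O\bigg(\frac{\log T}{T}\Big(\frac PS\Big)^2\Big(\frac{\max_\gamma\phi(\gamma)}{\min_\gamma\phi(\gamma)}\Big)^2\bigg), \tag{7}
$$
*with implied constant $1$ for all $T\ge e^{4H}$, and $4H/\log2$ for all $T\ge2$.*

*Proof.* Define
$$
w(\gamma):=\frac{\min_{\gamma'}\phi(\gamma')}{\phi(\gamma)}\in[1/\kappa,1],\qquad F(\gamma):=w(\gamma)\big(g_i(\gamma)-\mathrm{PIP}(i)\big)\in[-1,1].
$$
For the distribution $\pi$ of Lemma 2, $\pi(\gamma)w(\gamma)$ is proportional to $p(\gamma|\mathcal D)$. So (2) gives $\mathbb E_\pi[F]=0$, and Lemma 1 applies. By (5),
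$$
\big|E_{i,T}-\mathrm{PIP}(i)\big|=\frac{|R_{M_T}|}{\sum_{k=1}^{M_T}w(Z_k)}\le\kappa\,\frac{|R_{M_T}|}{M_T}. \tag{8}
$$
Since $q>0$, we have $M_T\to\infty$ a.s., so the right side of (8) tends to $0$ a.s.

Now square (8) and condition on $M_T$, which is independent of $Z$. By Lemma 1, the mean squared error is at most $4H\kappa^2\,\mathbb E[1/M_T]$. Finally,
$$
\mathbb E\Big[\frac1{M_T}\Big]=\int_0^1\mathbb E\big[s^{M_T-1}\big]\,ds=\int_0^1(1-q+qs)^{T-1}\,ds=\frac{1-(1-q)^T}{qT}\le\frac{P}{ST}.
$$
This proves (6), and (7) follows because $P/S\ge1$. ∎

**Remark 1.** The convergence statement and (7) together are [11, Theorem 1]. The error bound there is printed with $p(\gamma_i^{(t)}|\gamma_{-i}^{(t)},\mathcal D)$, without "$=1$". This is a misprint for the estimator (4), as [11, Lemma 5] shows. Our constants and threshold are uniform in $S$, $i$ and the initial distribution.

**Remark 2.** The argument in [11] relies on its Lemma 7, which asserts that the spectral gap of $\{(\gamma^{(t)},Q^{(t)})\}$ is at least $1-S/P$. That gap is at most $2S/P$, so the assertion fails when $S<P/3$; see Appendix A. The proof above shows that the theorem holds nevertheless.

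## 4 An Example

In (7), the dataset enters either through the constant or through the threshold on $T$. In this section, which is not needed for Theorem 1, we show that it must enter through one of them.

Given $T$, take $P=4T$, $S=2T$, $N=1$, $X=(1,1,0,\dots,0)$, $Y=0$, $h=\frac12$ and $\tau=\nu_0=\lambda_0=1$. Draw $\gamma^{(0)}$ from the prior, as in [11]. Given $\gamma$ and $\sigma^2$, the response has law $\mathcal N\big(0,\sigma^2(1+\gamma_1+\gamma_2)\big)$. Evaluating its density at $0$ and integrating over $\sigma^2$ gives
$$
p(\gamma|\mathcal D)\propto(1+\gamma_1+\gamma_2)^{-1/2}.
$$
Hence $2r_j(\gamma)\in[1/\sqrt2,1]$ for all $j$ and $\gamma$. It follows that $\kappa^2\le2$ and $K(\gamma,\gamma^j)\le\sqrt2/P$. Also, $g_1(\gamma)=a_{\gamma_2}$, where
$$
a_0=\frac1{1+\sqrt2},\qquad a_1=\frac1{1+\sqrt{3/2}}.
$$

From any initial state, the second coordinate is flipped within $T$ iterations with probability at most $\sqrt2\,T/P<\frac12$. Its initial value is a fair coin. So $E_{1,T}$ takes each of the values $a_0$ and $a_1$ with probability at least $\frac14$, and
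$$
\mathbb E\Big[\big|E_{1,T}-\mathrm{PIP}(1)\big|^2\Big]\ge\frac{(a_0-\mathrm{PIP}(1))^2+(a_1-\mathrm{PIP}(1))^2}{4}\ge\frac{(a_1-a_0)^2}{8}.
$$
This lower bound is a positive absolute constant, whereas the expression inside $O(\cdot)$ in (7) is at most $8\log T/T$. Therefore no single choice of constant and threshold makes (7) valid for all datasets.

## Appendix A Proof of Remark 2

The matrix $K$ is reversible with respect to $\pi$, by the proof of Lemma 2. So it has an eigenfunction $v$ with $\mathbb E_\pi[v]=0$ and a real eigenvalue $\xi\ge-1$. For $t\geq1$,
$$
\mathbb E\big[v(\gamma^{(t+1)})\,\big|\,\gamma^{(t)},Q^{(t)}\big]=(1-q+q\xi)\,v(\gamma^{(t)}).
$$
Thus $(\gamma,Q)\mapsto v(\gamma)$ is a nonconstant eigenfunction of the joint chain, with eigenvalue at least $1-2q$. The spectral gap is therefore at most $2q$, which is less than $1-q$ when $q<\frac13$. ∎
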